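\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\N}{\mathcal{N}}

\begin{document}

\title{\bf\Large Sharp normal approximation for zero-inflation tests\\ based on expected extremes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ba\'{\i}llo, Berrendero and C\'arcamo test the proportion of structural zeros in a zero-inflated Poisson model by comparing expected extremes of $k$ observations. They prove asymptotic normality for $k=2$ under a fixed Poisson null. We prove a Berry--Esseen bound, with an absolute constant, for both extremes and for every sample size $n$, order $k$, mean and null proportion. For the minimum, the bound gives a necessary and sufficient condition for asymptotic normality along arbitrary sequences of parameters, and under the Poisson null it is matched by a lower bound at every point. For fixed parameters, the sharp ranges of validity are $k=o(\sqrt n)$ for the minimum and $\log k=o(\sqrt n)$ for the maximum.
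\end{abstract}

\section{Introduction}

Counts often contain more zeros than a Poisson distribution can explain. The usual remedy is the \emph{zero-inflated Poisson} (ZIP) model, in which an observation is a structural zero with probability $p$ and a Poisson count otherwise. Parametrized by its mean $\theta>0$, the ZIP variable $Y=Y(\theta,p)$ satisfies
\begin{equation}\label{zip}
u_j:=\Pr(Y>j)=q\Pr(X>j),\qquad j\ge0,
\end{equation}
where $q=1-p$ and $X$ is Poisson with mean $\lambda=\theta/q$.

The classical tests of $p=0$ are the conditional test of Rao and Chakravarti (1956) and the score test of van den Broek (1995). Ba\'{\i}llo, Berrendero and C\'arcamo (2008), hereafter BBC, took a different route. They showed that $Y(\theta,p)$ increases with $p$ in the convex order. They then tested $\mathrm H_0:p\le p_0$ against $\mathrm H_1:p>p_0$ by comparing the expected maximum, or minimum, of $k$ copies of $Y$ under the fitted model and under the null. Their Theorem 1 states that the studentized discrepancy is asymptotically standard normal when $k=2$, $p_0=0$ and $\theta$ is fixed. The other cases are handled by bootstrap, without a limit theorem.

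That result does not say when the approximation can be trusted. In the simulations of BBC, the test with nominal level $0.05$ and $n=100$ has level $0.077$ at $\theta=5$ and $0.003$ at $\theta=10$. Nor does it say how large $k$ may be.

In this paper we answer both questions. We bound the Kolmogorov distance to the normal law for all $(n,k,\theta,p_0)$, and we show that the conditions for normality which follow cannot be relaxed. For the statistic in the theorem of BBC, the distance lies between two absolute multiples of
\begin{equation}\label{intro}
\min\Big\{1,\ \big[n\big(e^{-\theta}-(1+\theta)e^{-2\theta}\big)\big]^{-1/2}\Big\}
\end{equation}
for every $n$ and $\theta$. Hence that statistic is asymptotically normal if and only if $n\theta^2\to\infty$ and $ne^{-\theta}\to\infty$.

Several earlier results are close to ours. Given the total of a Poisson sample, the number of zeros is the number of empty cells in an occupancy scheme, for which Englund (1981) proved matching upper and lower Berry--Esseen bounds. Formula (\ref{intro}) is an analogue for an unconditional, nonlinear and studentized statistic. The bounds of Chen and Shao (2007) for nonlinear statistics, which we use, and of Pinelis and Molzon (2016) for the delta method give the rate $n^{-1/2}$ at fixed $(k,\theta,p_0)$. Our work lies in determining the dependence on these three parameters and in proving the converses. The threshold $k=o(\sqrt n)$ also occurs, through a similar mechanism, for symmetric polynomials of increasing order (van Es and Helmers (1988)). More recently, Shedden and Ekvall (2026) obtained limit theorems, uniform on compact sets, for profile score statistics for the Poisson mean in the ZIP model. Lando and Tedesco (2026) studied nonparametric estimates of expected order statistics of growing order; their weak limits assume a locally absolutely continuous quantile function, which excludes counts.

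Section \ref{s2} describes how the expected extremes vary with $p$. Section \ref{s3} contains the bounds and their converses. Section \ref{s4} draws the consequences for the level and the power of the tests. All proofs are in the appendix.

\section{Expected extremes of ZIP variables}\label{s2}

Formula (\ref{zip}) defines a distribution with mean $\theta$ whenever $u_0\le1$, even if $p<0$. This is the zero-modified Poisson family (see Dietz and B\"ohning (2000)), and this section applies to all of it. We write
\[
\pi=u_0=q(1-e^{-\lambda}),\qquad b=1-(1+\lambda)e^{-\lambda},\qquad \beta=u_1/u_0,
\]
so that $u_1=qb$. A dot denotes the derivative $\lambda\,\partial/\partial\lambda=q\,\partial/\partial p$ at fixed $\theta$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. The symbols $O(\cdot)$ and $\asymp$ also involve only absolute constants, unless we say otherwise.

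For $k\ge2$, let $Y_{1:k}$ and $Y_{k:k}$ be the minimum and maximum of independent copies $Y_1,\dots,Y_k$ of $Y$. Let $\rho(\theta,p)$ be either $-\E Y_{1:k}$ (\emph{the minimum}) or $\E Y_{k:k}$ (\emph{the maximum}), and put $D=\dot\rho$. The convex ordering found by BBC implies that $\rho$ increases with $p$. The slope has a simple form.

\begin{proposition}\label{p1}
Let $M$ be the minimum, respectively the maximum, of $Y_1,\dots,Y_{k-1}$. Then $D=k\,\E[M\one\{Y_k>M\}]>0$.
\end{proposition}

The quality of a normal approximation depends on how fast this slope changes. The next result shows that the two extremes behave very differently.

\begin{proposition}\label{p2}
For every $k\ge2$ and every zero-modified Poisson law:
\begin{enumerate}
\item[\rm(a)] for the minimum, $|\dot D/D+k\beta|\le C\big(1+(k\beta)^{3/4}\big)$;
\item[\rm(b)] for the maximum, $|\dot D/D|\le C\log k$.
\end{enumerate}
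\end{proposition}

\section{Tests for the proportion of structural zeros}\label{s3}

Let $Y_1,\dots,Y_n$ be a ZIP sample with mean $\hat\theta$ and with a proportion $\hat\pi$ of nonzero values. As in BBC, $\hat p$ solves the likelihood equation $\pi(\hat\theta,\hat p)=\hat\pi$. It is not truncated at zero, since otherwise no normal limit could hold at $p_0=0$. If $\hat\pi=\hat\theta>0$, the fitted law is the Bernoulli limit $\lambda\downarrow0$. The discrepancies of BBC are
\[
\Delta=\rho(\hat\theta,\hat p)-\rho(\hat\theta,p_0).
\]
For $0\le p<1$, define
\[
a=e^{-\lambda}+pb\le1,\qquad v=qab=au_1 .
\]
A tilde indicates that a quantity is evaluated at $(\hat\theta,p_0)$. We consider
\begin{equation}\label{T}
T=\frac{\sqrt n\,\Delta}{\tilde\sigma},\quad\text{where }\ \sigma=\frac{D\sqrt v}{u_1},
\qquad\text{and}\qquad Z=\frac{\sqrt n\,(\tilde\pi-\hat\pi)}{\sqrt{\tilde v}},
\end{equation}
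with $T=Z=0$ if $\hat\theta=0$. We write $T_{1:k}$ and $T_{k:k}$ for the two versions of $T$; they coincide when $k=2$. If $p_0=0$, then $\sigma^2=(\partial\rho/\partial p)^2/(e^\theta-1-\theta)$. In that case $T_{2:2}$ is the statistic in Theorem 1 of BBC, and $Z$ is the signed score statistic of van den Broek (1995).

In this section the sample comes from $Y(\theta,p_0)$, and quantities without hats or tildes are evaluated at $(\theta,p_0)$. We let $\N$ be a standard normal variable with distribution function $\Phi$, and we put $d(T)=\sup_x|\Pr(T\le x)-\Phi(x)|$.

\subsection{A uniform Berry--Esseen bound}

Set
\[
\eps=\frac1{\sqrt{nv}},\qquad\gamma=\frac k\pi\sqrt{\frac vn}.
\]
Here $nv$ acts as an effective sample size, and $\gamma$ measures the curvature of the expected minimum on the scale of the sampling error.

\begin{theorem}\label{t1}
For all $n\ge1$, $k\ge2$, $\theta>0$ and $0\le p_0<1$,
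\[
d(T_{1:k})\le C(\eps+\gamma),\qquad d(T_{k:k})\le C\eps\,(1+a\log k),\qquad d(Z)\le C\eps .
\]
\end{theorem}

Thus the critical region $\{T>z_\alpha\}$, where $\Phi(z_\alpha)=1-\alpha$, is available for every $k$ and $p_0$ without resampling. Its rejection probability at $p=p_0$ differs from $\alpha$ by at most the corresponding bound.

\subsection{Sharpness for the minimum}

\begin{theorem}\label{t2}
Consider an arbitrary sequence of values of $(n,k,\theta,p_0)$.
\begin{enumerate}
\item[\rm(a)] $T_{1:k}\longrightarrow_d\N$ if and only if $nv\to\infty$ and $\gamma\to0$.
\item[\rm(b)] If $nv\to\infty$ and $\gamma\to g\in(0,\infty)$, then $T_{1:k}\longrightarrow_d(1-e^{-g\N})/g$.
\end{enumerate}
Moreover, under the Poisson null the bound of Theorem \ref{t1} has the exact order everywhere:
\begin{enumerate}
\item[\rm(c)] If $p_0=0$, then for all $n\ge1$, $k\ge2$ and $\theta>0$,
\[
c\min\{1,\eps+\gamma\}\le d(T_{1:k})\le C\min\{1,\eps+\gamma\}.
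\]
\end{enumerate}
\end{theorem}

Since $v\le\pi$, we have $\gamma\le k\eps$. Part (c) with $k=2$ is therefore the statement (\ref{intro}).

\subsection{Sharpness for the maximum}

\begin{theorem}\label{t3}
\begin{enumerate}
\item[\rm(a)] Along any sequence of values of $(n,k,\theta,p_0)$ with $k$ bounded, $T_{k:k}\longrightarrow_d\N$ if and only if $nv\to\infty$.
\item[\rm(b)] Fix $\theta$ and $p_0$. There are $c',C'>0$, depending on them, such that for all large $n$ and $K$,
\[
c'\min\Big\{1,\frac{\log K}{\sqrt n}\Big\}\le\max_{2\le k\le K}d(T_{k:k})\le C'\min\Big\{1,\frac{\log K}{\sqrt n}\Big\}.
\]
\end{enumerate}
\end{theorem}

So the normal approximation holds for all $k\le K$ precisely when $\log K=o(\sqrt n)$. The lower bound in (b) concerns the worst $k\le K$, and we do not claim it for each $k$. Likewise, we do not claim the pointwise bound of Theorem \ref{t2}(c) when $p_0>0$.

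\section{Level, power and the choice of the discrepancy}\label{s4}

Table \ref{tab} sets $nv$ beside the null rejection rates reported in Subsection 5.2 of BBC. The distortions are largest where $nv$ is small. For $\theta=10$, a rejection requires at least one zero. This event has probability at most $ne^{-\theta}\approx nv$, which accounts for the last row.

\begin{table}[h]
\centering
\caption{Values of $nv$ for $p_0=0$. In parentheses, the simulated level of the asymptotic test with $k=2$ and $\alpha=0.05$, taken from BBC.}\label{tab}
\medskip
\begin{tabular}{cccc}\toprule
$\theta$&$n=50$&$n=100$&$n=200$\\\midrule
3&1.99 (0.056)&3.99 (0.059)&7.97 (0.054)\\
5&0.32 (0.055)&0.65 (0.077)&1.29 (0.065)\\
10&0.002 (0.002)&0.005 (0.003)&0.009 (0.007)\\\bottomrule
\end{tabular}
\end{table}

BBC also found by simulation that the choice of discrepancy has little effect on the power. The next result proves this within the ranges found above, and shows that it fails for the minimum beyond them.

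\begin{corollary}\label{cor}
Fix $\theta$, $p_0$ and $0<\alpha<1/2$.
\begin{enumerate}
\item[\rm(a)] Let $T=T_{1:k}$ with $k=o(\sqrt n)$, or $T=T_{k:k}$ with $\log k=o(\sqrt n)$. Under $p=p_0+t/\sqrt n$, with $t\ge0$ fixed, $T-Z\to0$ in probability and
\[
\Pr(T>z_\alpha)\to1-\Phi\big(z_\alpha-tb/\sqrt v\big).
\]
\item[\rm(b)] If $k/\sqrt n\to\infty$, then $\Pr(T_{1:k}>z_\alpha)\to0$ for every fixed $p\in[0,1)$.
\end{enumerate}
\end{corollary}

\section{Appendix: Proofs}

Let $f_j=\Pr(X=j)$, $s_j=\Pr(X>j)$ and
\[
h_j=\frac{\lambda f_j}{s_j}=\frac{(j+1)f_{j+1}}{s_j}=\E(X\mid X>j)-\lambda .
\]
These expressions, with $\partial s_j/\partial\lambda=f_j$, give
\begin{equation}\label{h}
\begin{gathered}
\dot u_j=u_j(h_j-1)=ju_j-(j+1)u_{j+1},\qquad j+1-\lambda\le h_j\le j+1,\\
\frac{u_{j-1}}{u_j}=1+\frac{h_j}\lambda\ge\frac{j+1}\lambda\quad(j\ge1).
\end{gathered}
\end{equation}
In particular, $\dot\pi=-u_1$ and $|h_1-1|\le1$. Also, $\beta=1-\lambda/(e^\lambda-1)$ increases with $\lambda$, $\beta\asymp\min\{1,\lambda\}$ and $b\asymp\min\{1,\lambda^2\}$.

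We use the standard bounds $\sqrt\lambda f_j\le1$ and, for $\lambda\ge1$, $\Pr(X\ge\lambda)\ge c$. We also use $|j-\lambda|f_j\le1$, which holds because $f_i\ge f_j$ for all $i$ between $j$ and $\lfloor\lambda\rfloor$. The series below converge locally uniformly, together with their derivatives.

\subsection*{Proof of Proposition \ref{p1}}

Put $G(u)=u^k$ for the minimum and $G(u)=(1-u)^k-1+ku$ for the maximum. Since $\sum_ju_j=\theta$, the function $\rho$ equals $-\sum_{j\ge0}G(u_j)$ up to a term depending only on $\theta$. Let $w=G''\ge0$ and, for $j\ge1$,
\[
\omega_j=G'(u_{j-1})-G'(u_j)=\int_{u_j}^{u_{j-1}}w(u)\,du=k\Pr(M=j).
\]
By (\ref{h}) and summation by parts,
\begin{equation}\label{D}
D=-\sum_{j\ge0}G'(u_j)\big(ju_j-(j+1)u_{j+1}\big)=\sum_{j\ge1}ju_j\omega_j ,
\end{equation}
which is the claim. Differentiating again and summing by parts in the same way, we obtain for later use
\begin{equation}\label{Ddot}
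\dot D=\sum_{j\ge1}ju_j\omega_j(h_j-1)-\sum_{j\ge0}w(u_j)u_j^2(h_j-1)^2 .
\end{equation}

\subsection*{Proof of Proposition \ref{p2}(a)}

Let $X_i^+$ be independent zero-truncated Poisson variables. Denote their mean by $\mu$; their variance is $\lambda b/s_0^2\le C\lambda$. Put $M^+=\min_{i<k}X_i^+$ and $A=\E[M^+\one\{X_k^+>M^+\}]$. Then $D=k\pi^kA$, so $\dot D/D+k\beta=\dot A/A$. The zero-truncated laws form an exponential family in $\log\lambda$, so
\[
\dot A=\E\Big[M^+\one\{X_k^+>M^+\}\sum_{i\le k}(X_i^+-\mu)\Big].
\]

If $\lambda\le1$, then $A\ge\Pr(X_1^+=1)\Pr(X_k^+\ge2)\ge\beta/2$. Use $M^+\le X_1^+$ and $\one\{X_k^+>M^+\}\le\one\{X_k^+\ge2\}$, and separate the term $i=k$. The Cauchy--Schwarz inequality gives
\[
|\dot A|\le\mu\,\E[X_k^+\one\{X_k^+\ge2\}]+C\beta\sqrt{k\lambda}\le C\beta\big(1+\sqrt{k\beta}\big).
\]

If $1<\lambda\le128\log k$, then $\beta\ge c$ and $A\ge\Pr(X_k^+>X_1^+)\ge c$. By Cauchy--Schwarz, $|\dot A|\le C\lambda\sqrt{k\lambda}\le Ck^{3/4}$.

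Finally, let $\lambda>128\log k$. Let $H(\lambda)=\sum_js_j^k$ be the expected minimum of independent Poisson variables $X_1,\dots,X_k$. Then
\[
D=q^kJ,\qquad J=kH-\lambda H',\qquad \dot J=\lambda\big((k-1)H'-\lambda H''\big).
\]
Here $H'=k\sum_jf_js_j^{k-1}\le1$ is the probability that the minimum is attained only once. The Chernoff bound gives $H\ge\frac34\lambda(1-ke^{-\lambda/32})\ge\frac{21}{32}\lambda$, and hence $J\ge ck\lambda$. Differentiating the probability of a tie at the minimum, and then conditioning on $X_1,\dots,X_{k-1}$, we get
\[
\lambda|H''|\le k\,\E\Big[\one\{X_k=\min_{i<k}X_i\}\Big|\sum_{i\le k}(X_i-\lambda)\Big|\Big]
\le k\Big(\max_j|j-\lambda|f_j+\sqrt{k\lambda}\max_jf_j\Big)\le2k^{3/2}.
\]
Therefore $|\dot D/D+k|=|\dot J/J|\le C\sqrt k$. Since $k(1-\beta)\le C$ and $\beta\ge c$ in this range, (a) follows.

\subsection*{Proof of Proposition \ref{p2}(b)}

Now $w(u)=k(k-1)(1-u)^{k-2}$ is nonincreasing.

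\emph{Step 1: Poisson tails.} Let $\chi_j=h_j^2/(\lambda+h_j)$. The law of $X-j$ given $X>j$ decreases with $j$ in the likelihood ratio order, so $h_{j-1}\le h_j\le h_{j-1}+1$. Consequently $\chi_{j-1}\le\chi_j\le\chi_{j-1}+1$. Jensen's inequality gives $r(\lambda+h_j)\le\lambda(e^r-1)+\log(1/s_j)$. Take $e^r=1+h_j/\lambda$ and use $(1+y)\log(1+y)-y\ge c\,y^2\log(e+y)/(1+y)$ for $y\ge0$. This yields
\begin{equation}\label{chi1}
\chi_j\log(e+h_j/\lambda)\le C\log(1/s_j).
\end{equation}
We claim that, for $j\ge1$,
\begin{equation}\label{chi2}
1+\chi_j\le C\big(1+\log(\pi/u_{j-1})\big),\qquad h_j\big(h_j+2+|j-\lambda|\big)\le Cj(1+\chi_j).
\end{equation}
For $\lambda\ge1$, the first bound follows from (\ref{chi1}) at $j-1$ and $s_0\ge1/2$. For $\lambda<1$, it follows from $\chi_j\le j+1$ and $\pi/u_{j-1}\ge2^{j-1}$. For the second bound, if $j\ge\lambda$, use $|j-\lambda|\le h_j\le2j$ and $\lambda+h_j\le3j$. If $j<\lambda$, then $s_j\ge c$, so $h_j/j\le Cf_{j+1}$ and $h_j\le C\sqrt\lambda$. The two bounds on Poisson probabilities then apply.

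\emph{Step 2: a lower bound for $D$.} Let
\[
\Omega(x)=\int_0^xuw(u)\,du=\Pr(\mathrm{Bin}(k,x)\ge2)\asymp\min\{1,kx\}^2,\qquad\Omega=\Omega(\pi)\ge\pi^2 .
\]
By (\ref{h}), $ju_j=\lambda u_{j-1}j/(\lambda+h_j)$. This is at most $\lambda u_{j-1}$, and it is at least $\lambda u_{j-1}/3$ when $j\ge\lambda$. Since $u_{\lceil\lambda\rceil-1}\ge c\pi$, formula (\ref{D}) gives
\begin{equation}\label{Dlow}
D\ge\tfrac13\lambda\,\Omega(u_{\lceil\lambda\rceil-1})\ge c\lambda\Omega .
\end{equation}

\emph{Step 3: cancellation.} For $j\ge1$, let $y_j=u_{j-1}-u_j=u_jh_j/\lambda$ and $r_j=y_jw(u_j)-\omega_j\ge0$. Then $w(u_j)u_j^2h_j=\lambda u_j(\omega_j+r_j)$, and (\ref{Ddot}) becomes
\[
\dot D=-D-w(\pi)\pi^2\beta^2+\sum_{j\ge1}\Big[u_j\omega_jh_j(j-\lambda)-\lambda u_jh_jr_j+w(u_j)u_j^2(2h_j-1)\Big].
\]
We have $|2h_j-1|\le2h_j+\one\{j<\lambda\}$ and $\beta^2\le\lambda$. Also, $\sum_{j\ge1}u_j\omega_j\le\Omega$, and $w(u)u^2=2\Pr(\mathrm{Bin}(k,u)=2)\le2\Omega$ for $u\le\pi$. With (\ref{chi2}) and (\ref{Dlow}), this gives $|\dot D|\le CD+CS_1+S_2$, where
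\[
S_1=\sum_{j\ge1}ju_j\omega_j(1+\chi_j),\qquad S_2=\sum_{j\ge1}\lambda u_j(h_j+2)r_j .
\]

\emph{Step 4: the sum $S_1$.} By (\ref{chi2}), the terms with $u_{j-1}>\pi k^{-4}$ contribute at most $CD\log k$. Every other term is at most
\[
\lambda u_{j-1}(1+\chi_j)k^2y_j\le C\lambda\sqrt{\pi u_{j-1}}\,k^2y_j\le C\lambda\pi y_j .
\]
These terms add up to at most $C\lambda\pi^2\le CD$. Thus $S_1\le CD\log k$.

\emph{Step 5: the sum $S_2$.} It vanishes if $k=2$, so let $k\ge3$. With $t=y_j/(1-u_j)$, we have $\omega_j=k(1-u_j)^{k-1}(1-(1-t)^{k-1})$. The inequality $(1-t)^{k-2}\le1/(1+(k-2)t)$ then gives $r_j\le(k-2)t\,\omega_j$. By (\ref{chi2}),
\begin{equation}\label{r}
\lambda u_j(h_j+2)r_j\le C\,(ku_j)\,ju_j\omega_j(1+\chi_j)\qquad\text{if }u_j\le1/2 .
\end{equation}
So the terms with $ku_j\le1$ contribute at most $CS_1$.

Suppose there are other terms, and let $m\ge1$ be the largest index with $ku_m>1$. Then $\Omega\ge c$, so $\lambda\le CD$. Moreover, $\lambda/2\ge u_1/\pi>1/k$, whence $s_0\ge1/k$ and $s_m=s_0u_m/\pi\ge k^{-2}$. Put $\ell=\log(e+h_m/\lambda)$. Since $1+h_m/\lambda=u_{m-1}/u_m\le k$, inequality (\ref{chi1}) gives
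\[
(1+\chi_m)\,\ell\le C\log k .
\]
Let $\ell'=\min\{2\ell,k/2\}$. By (\ref{r}), the terms with $1<ku_j\le\ell'$ contribute at most $C\ell(1+\chi_m)D\le CD\log k$.

For the terms with $ku_j>\ell'$, use $r_j\le y_j(w(u_j)-w(u_{j-1}))$. Their sum is at most
\[
h_m(h_m+2)\int_{\ell'/k}^1u^2|w'(u)|\,du=2h_m(h_m+2)\Pr(\mathrm{Bin}(k,\ell'/k)\le2)\le8h_m(h_m+2)e^{-\ell'/2}.
\]
As $e^{-\ell'/2}=\max\{e^{-\ell},e^{-k/4}\}\le C\lambda/(\lambda+h_m)$, this is at most $C\lambda(\chi_m+2)\le CD\log k$. The proof is complete.

\subsection*{Proof of Theorem \ref{t1}}

We first write $T$ as a function of $Z$ and $\hat\theta$. Suppose $\hat\theta>0$. For $z$ between $0$ and $Z$, consider the zero-modified Poisson law with mean $\hat\theta$ and
\[
\pi(z)=\tilde\pi-z\sqrt{\tilde v/n}.
\]
We call this family \emph{the path}. It joins the fitted null law ($z=0$) to the unrestricted fit ($z=Z$). Since $\dot\pi=-u_1$,
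\begin{equation}\label{path}
\frac{d\log\lambda}{dz}=\frac{\sqrt{\tilde v/n}}{u_1(z)},\qquad\Big|\frac{du_1}{dz}\Big|=|h_1-1|\sqrt{\tilde v/n}\le\sqrt{\tilde v/n}.
\end{equation}
Thus $\Delta=\sqrt{\tilde v/n}\int_0^Z(D/u_1)\,dz$, and (\ref{T}) gives
\begin{equation}\label{rep}
T=\int_0^Ze^{L(z)}\,dz,\qquad L(0)=0,\qquad L'(z)=\frac{\sqrt{\tilde v/n}}{u_1(z)}\Big(\frac{\dot D}D+1-h_1\Big)(z).
\end{equation}
In particular, $T$ and $Z$ have the same sign.

Next we linearize $Z$. Let $V=\sum_i\xi_i$, $U=\sum_i\eta_i$ and $R=|U|+|V|$, where
\[
\xi_i=\eps\big[\pi-\one\{Y_i>0\}+e^{-\lambda}(Y_i-\theta)\big],\qquad\eta_i=\frac{Y_i-\theta}{\sqrt{nq\lambda(1+p_0\lambda)}} .
\]

\begin{lemma}\label{l1}
The sums $U$ and $V$ have mean $0$ and variance $1$, and $\sum_i\E(\xi_i^4+\eta_i^4)\le C\eps^2$. There is an absolute $c_0>0$ such that, on the event $E_0=\{R\le c_0/\eps\}$,
\[
Z=(V-Q)(1+O(\eps R)),\qquad0\le Q\le C\eps R^2 .
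\]
On $E_0$, the ratios $\hat\theta/\theta$, $\tilde v/v$, $\lambda(z)/\lambda$, $\pi(z)/\pi$ and $u_1(z)/u_1$ are $1+O(\eps R)$ and lie in $[1/2,2]$ along the whole path.
\end{lemma}

\begin{proof}
Write $p=p_0$ and $Y_i=BX$, where $B$ is Bernoulli$(q)$ and independent of $X$. Let $\zeta=\one\{X>0\}-e^{-\lambda}X$, which has mean $b$ and variance $e^{-\lambda}b$. Then $-\xi_i/\eps=B(\zeta-b)+b(B-q)$ has mean zero and variance $qe^{-\lambda}b+pqb^2=v$.

We have $\E(\zeta-b)^4\le Ce^{-\lambda}b$. For $\lambda\le1$, this holds because $\zeta=0$ at $X=0$, $|\zeta|\le\lambda$ at $X=1$, and $|\zeta|\le X$ otherwise. For $\lambda>1$, use $\zeta-b=e^{-\lambda}-\one\{X=0\}-e^{-\lambda}(X-\lambda)$. Hence $\E(\xi_i/\eps)^4\le Cv$.

Similarly, $Y_i-\theta=B(X-\lambda)+\lambda(B-q)$ has variance $q\lambda(1+p\lambda)$ and fourth moment at most $8q(\lambda+3\lambda^2+p\lambda^4)$. Since $b\le\min\{1,\lambda\}$ and $a\lambda\le1+p\lambda$, we get $v\,\E(Y_i-\theta)^4\le C(\Var\,Y_i)^2$. This proves the moment bounds.

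Now put
\[
\delta=\tilde\lambda-\lambda=\eps U\sqrt{\lambda(1+p\lambda)ab}.
\]
Then $|\delta|/\lambda\le\sqrt2\,\eps R\le1/4$ on $E_0$, for $c_0$ small. This controls $\hat\theta/\theta=\tilde\lambda/\lambda$, and also $\tilde\pi/\pi$ by the concavity of $1-e^{-\lambda}$. By the mean value theorem and $a\ge e^{-\lambda}$,
\[
|\tilde b-b|\le C\eps R\lambda^2e^{-3\lambda/4}\le C\eps Rb,\qquad
|\tilde a-a|\le C\eps R\sqrt a\,(1+\lambda)^2e^{-3\lambda/4}\le C\eps Ra .
\]
This controls $\tilde v/v$ and $\tilde u_1/u_1$. Moreover, $\sqrt{n/v}\,(\tilde\pi-\hat\pi)=V-Q$, where
\[
0\le Q=n\eps qe^{-\lambda}(e^{-\delta}-1+\delta)\le\eps U^2\lambda(1+p\lambda)e^{-3\lambda/4}\le C\eps R^2 .
\]
The expansion of $Z$ follows, and so does $|Z|\le CR$. Finally, $\sqrt{v/n}=\eps au_1\le\eps u_1\le\eps\pi$. The definition of $\pi(z)$ and (\ref{path}) therefore give the claims along the path, after decreasing $c_0$.
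\end{proof}

By (\ref{rep}), Proposition \ref{p2} and Lemma \ref{l1}, the following hold along the path on $E_0$:
\begin{align}
L'(z)&=-\frac{k\sqrt{\tilde v/n}}{\pi(z)}+O\big(\eps+\eps^{1/4}\gamma^{3/4}\big)&&\text{for the minimum},\label{Lmin}\\
|L'(z)|&\le C\eps a\log k&&\text{for the maximum}.\notag
\end{align}
Let $\kappa$ be $\eps+\gamma$ for $T_{1:k}$ and $\eps(1+a\log k)$ for $T_{k:k}$. The statistic $Z$ is covered by taking $L=0$ and $\kappa=\eps$. In each case $|L'|\le C\kappa$, and we may assume $\kappa\le1$. For a small absolute $c_1$, on the event $\{R\le c_1/\kappa\}$,
\begin{equation}\label{exp}
T=(V-Q)(1+\vartheta),\qquad|\vartheta|\le C\kappa R\le1/2 .
\end{equation}
On this event, $|T-V|\le\Theta:=C_0\kappa(U^2+V^2)$ for an absolute $C_0$. Its complement has probability at most $C\kappa^2$ by Chebyshev's inequality. Therefore
\[
d(T)\le\max\{d(V+\Theta),d(V-\Theta)\}+C\kappa^2 .
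\]

Theorem 2.1 of Chen and Shao (2007) applies to any standardized sum $V=\sum_i\xi_i$ of centered functions of independent variables $Y_i$, and to any statistic $\Theta$. It implies that
\[
d(V\pm\Theta)\le6.1\sum_i\E|\xi_i|^3+\E|V\Theta|+\sum_i\E|\xi_i(\Theta-\Theta_i)|
\]
whenever each $\Theta_i$ is a function of $(Y_l)_{l\ne i}$. Take $\Theta_i=C_0\kappa\big((U-\eta_i)^2+(V-\xi_i)^2\big)$.

By Lemma \ref{l1} and Cauchy--Schwarz, $\sum_i\E(|\xi_i|^3+|\eta_i|^3)\le C\eps$ and $\E R^4\le C$. So the first two terms are at most $C\kappa$. By independence, the third is at most
\[
C_0\kappa\sum_i\E\big(2\xi_i^2+|\xi_i|^3+2|\xi_i\eta_i|+|\xi_i|\eta_i^2\big)\le C\kappa .
\]
This proves the theorem.

\subsection*{Proof of Theorem \ref{t2}}

We need two lemmas. The first turns curvature into a lower bound.

\begin{lemma}\label{l2}
Let $0<g\le1$. If $L'\le-g$ along the path on an event $E\subset E_0$, then $d(T)\ge g/13-C\eps-\Pr(E^c)$.
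\end{lemma}

\begin{proof}
On $E\cap\{Z\le1\}$, formula (\ref{rep}) gives $T\le\int_0^1e^{-gz}\,dz\le1-g/3$. By Theorem \ref{t1}, $\Pr(T\le1-g/3)\ge\Phi(1)-C\eps-\Pr(E^c)$. Finally, $\Phi(1)-\Phi(1-g/3)\ge g/13$.
\end{proof}

By (\ref{Lmin}), $L'\le-c\gamma$ on $E_0$ for the minimum once $\gamma/\eps$ is large, and $\Pr(E_0^c)\le C\eps^2$. Hence there are absolute constants $C_1$ and $\eps_1$ such that
\begin{equation}\label{low}
d(T_{1:k})\ge c\min\{1,\gamma\}\qquad\text{if }\gamma\ge C_1\eps\text{ and }\eps\le\eps_1 .
\end{equation}
We also record a deterministic bound. For $z\ge0$, we have $\beta(z)\ge\tilde\beta$ and $\pi(z)\le\tilde\pi$. So Proposition \ref{p2}(a) and (\ref{rep}) give $L'(z)\le-\tilde\gamma/2$ for $z\ge0$ as soon as $k\tilde\beta$ exceeds an absolute constant $C_2$. It follows that
\begin{equation}\label{cap}
T_{1:k}\le2/\tilde\gamma\qquad\text{if }k\tilde\beta\ge C_2 .
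\end{equation}

\begin{lemma}\label{l3}
Along a sequence with $nv$ bounded, $d(T_{1:k})$ does not tend to zero. If $k$ is also bounded, neither does $d(T_{k:k})$.
\end{lemma}

\begin{proof}
Suppose that $d(T)\to0$. We pass to subsequences freely, and constants may depend on the sequence. We have $T=0$ if all observations are zero, and $T<0$ if none is. Hence $(1-\pi)^n\to0$ and $\limsup\pi^n\le1/2$. These facts force $n\pi\to\infty$ and $\liminf n(1-\pi)>0$.

It follows that $a\beta=v/\pi\to0$. So we may assume that either $\lambda\to0$, or $\lambda\to\infty$ and $p_0\to0$. In both cases $\tilde\lambda/\lambda\to1$ in probability, because its variance is $(1+p_0\lambda)/(nq\lambda)\le2/(n\pi)$. We show that $T$ is bounded on one side by a constant with probability tending to one, which contradicts $d(T)\to0$. All statements below are meant to hold with probability tending to one.

\emph{Case $\lambda\to0$.} Here $\tilde v\asymp v\asymp q\lambda^2$ and $\tilde\pi\asymp q\lambda$. If $k\lambda\to\infty$, then $k\tilde\beta\to\infty$ and $\tilde\gamma\ge ck\lambda/\sqrt{nv}\to\infty$, so (\ref{cap}) gives $T_{1:k}\le1$.

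Otherwise we may assume that $k\lambda$ is bounded. The function $G$ from the proof of Proposition \ref{p1} is nonnegative, convex and superadditive, and $\hat\theta\le\tilde\pi(1+\tilde\lambda)\le1$. Thus
\[
\Delta\ge G(\tilde\pi)-G(\hat\theta)\ge-G'(\hat\theta)\tilde\pi\tilde\lambda .
\]
The first term of (\ref{D}) gives $\tilde\sigma\ge\sqrt{\tilde v}\,(G'(\tilde\pi)-G'(\tilde u_1))$. For the minimum, the ratio $G'(\hat\theta)/(G'(\tilde\pi)-G'(\tilde u_1))$ is at most $(1+\tilde\lambda)^{k-1}/(1-\tilde\beta)$, which is bounded. For the maximum with $k$ bounded, it tends to one, since $G'(u)\sim k(k-1)u$ as $u\to0$. Hence $T\ge-C\sqrt{nv}\ge-C$.

\emph{Case $\lambda\to\infty$, $p_0\to0$.} Here $v\sim1-\pi\sim p_0+e^{-\lambda}\asymp1/n$. The same holds for $\tilde v$ and $1-\tilde\pi$. Indeed, if $\lambda\le3\log n$, then $\Var\,\tilde\lambda\to0$. Otherwise $e^{-\lambda}$ and $e^{-\tilde\lambda}$ are both below $n^{-2}$.

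If $k/n\to\infty$, then $k\tilde\beta\to\infty$ and $\tilde\gamma\asymp k/n\to\infty$, so (\ref{cap}) gives $T_{1:k}\le1$. Suppose instead that $k/n$ is bounded. If $Z\ge0$, then $T\ge0$. If $Z<0$, then $|Z|\le\sqrt{n/\tilde v}\,(1-\tilde\pi)\le C$, and (\ref{path}) gives $u_1(z)\ge1/2$ along the path. By Proposition \ref{p2}, $|L'|\le Ck/n\le C$. Thus $T\ge-C$.
\end{proof}

\emph{Parts (a) and (b).} In (a), sufficiency follows from Theorem \ref{t1}. Necessity of $nv\to\infty$ follows from Lemma \ref{l3}, and then necessity of $\gamma\to0$ follows from (\ref{low}). In (b), formula (\ref{Lmin}) and Lemma \ref{l1} show that $\sup_z|L'(z)+g|\to0$ in probability. Since $Z\longrightarrow_d\N$, the limit follows from (\ref{rep}).

\emph{Part (c).} The upper bound is in Theorem \ref{t1}. For every $\eps_0>0$, Lemma \ref{l3} shows that $d(T_{1:k})$ is bounded away from zero on the parameter set $\{\eps\ge\eps_0\}$. In view of (\ref{low}), it remains to prove $d(T)\ge c\eps$ when $\gamma<C_1\eps$ and $\eps$ is small. We show that the skewness of $V$ and the term $Q$ act in the same direction, and we smooth to remove lattice effects.

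Let $p_0=0$ and $\tau=e^\theta-1-\theta$, so that $v=e^{-2\theta}\tau$. Expanding the cube of $\xi_i/\eps=\one\{Y_i=0\}-e^{-\theta}+e^{-\theta}(Y_i-\theta)$ gives
\[
\E(\xi_i/\eps)^3=e^{-\theta}-3(1+\theta)e^{-2\theta}+(2+4\theta+3\theta^2)e^{-3\theta}=e^{-3\theta}\big(\tau^2-(1+\theta)\tau+\theta^2\big).
\]
Therefore
\[
\sum_i\E\xi_i^3=\eps\,\nu(\theta),\qquad\nu(\theta)=e^{-\theta}\big(\tau+\theta^2/\tau-1-\theta\big).
\]
If $\theta>1$, then $\tau+\theta^2/\tau\ge2\theta>1+\theta$. If $\theta\le1$, then $\tau<\frac34\theta^2<\theta$, and hence
\[
\tau+\theta^2/\tau-1-\theta>\tfrac34\theta^2+\tfrac13-\theta=\tfrac34\big(\theta-\tfrac23\big)^2\ge0 .
\]
So $\nu$ is positive. It is continuous and tends to $1$ at both $0$ and $\infty$, so $\nu\ge c$.

Let $\psi(x)=\Phi(x/\delta)$, with $0<\delta\le1$. Since $\psi$ has total variation one, $d(T)\ge\frac12-\E\psi(T)$. Following Lindeberg, replace the $\xi_i$ one at a time by independent $N(0,1/n)$ variables and expand to third order. Let $V_i$ be the $i$th hybrid sum without its $i$th term. By Lemma \ref{l1} and $n^{-1/2}\le\eps$,
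\[
\E\psi(V)-\tfrac12=\tfrac16\sum_i\E\xi_i^3\;\E\psi'''(V_i)+O_\delta(\eps^2).
\]
The same replacement, to second order, gives $\E\psi'''(V_i)=\E\psi'''(\N)+O_\delta(\eps)$. Moreover, $\E\psi'''(\N)=-\Phi'(0)(1+\delta^2)^{-3/2}$. Hence $\E\psi(V)\le\frac12-c\eps+C_\delta\eps^2$, with $c$ independent of $\delta$.

Since $Q\ge0$ and $\kappa\le C\eps$, formula (\ref{exp}) gives $T\le V+C\eps R|V|$ outside an event of probability $O(\eps^2)$. As $\psi$ is increasing and $\E R^4\le C$,
\[
\E\psi(T)\le\E\psi(V)+C\eps\,\big(\E[V^2\psi'(V)^2]\big)^{1/2}+C_\delta\eps^2 .
\]
The function $x^2\psi'(x)^2$ has total variation at most $C$, and its expectation under $\N$ is at most $C\delta$. By the classical Berry--Esseen theorem, $\E[V^2\psi'(V)^2]\le C(\delta+\eps)$. Altogether,
\[
d(T)\ge\eps\big(c-C\sqrt{\delta+\eps}-C_\delta\eps\big).
\]
Choosing first $\delta$ and then $\eps_0$ small completes the proof.

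\subsection*{Proof of Theorem \ref{t3}}

Part (a) follows from Theorem \ref{t1} and Lemma \ref{l3}. The upper bound in (b) follows from Theorem \ref{t1}. For the lower bound, constants may depend on $(\theta,p_0)$.

For a large integer $m$, let $k_m=\lceil(\log m)/(4u_m)\rceil$. Then $\log k_m\sim m\log m$. Take the largest $m$ with $\log k_m\le\min\{\log K,\sqrt n\}$, and put $k=k_m$. Then $k\le K$ and
\[
m\log m\asymp\min\{\log K,\sqrt n\}.
\]
Let $E=\{R\le c_2\sqrt n/m\}$, so that $\Pr(E^c)\le Cm^2/n$. The partial derivatives of $\log u_m$ with respect to $\log\theta$ and $\log\lambda$ are $1$ and $h_m-1\in[-1,m]$. So, for $c_2$ small, Lemma \ref{l1} shows that $E\subset E_0$ and that $u_m(z)/u_m\in[1/2,2]$ along the path on $E$.

Work on $E$, at a point of the path, and put $x_j=ku_j(z)$ and $x=x_m$. Then
\[
\tfrac18\log m\le x\le\tfrac12\log m+1,\qquad u_j\omega_j\le x_je^{1-x_j},\qquad x_j\le Cx_{j-1}/(j+1).
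\]
For $r=1,2$, consider $\sum_jj^ru_j\omega_j$. The terms with $j>m$ contribute at most $Cm^{r-1}x$. The terms with $j<m$ have $x_j\ge cm$, and they contribute at most $Cm^{r+1}e^{-cm}$. Since $e^{-x}\ge m^{-1/2}/e$, we obtain
\[
\sum_{j\ge1}j^ru_j\omega_j\le Cm^rxe^{-x},\qquad r=1,2 .
\]
On the other hand, $h_m-1\ge m/2$ and $x^2\le k$, so $w(u_m)u_m^2(h_m-1)^2\ge cm^2x^2e^{-x}$. By (\ref{D}), (\ref{Ddot}) and $h_j-1\le j$,
\[
D\le Cmxe^{-x},\qquad\dot D\le Cm^2xe^{-x}-cm^2x^2e^{-x}.
\]
For large $m$, this gives $\dot D/D\le-cm\log m$.

By (\ref{rep}), $L'\le-g$ on $E$, where $g=c\,m\log m/\sqrt n$; we take $c$ small enough that $g\le1$. Both $\eps$ and $m^2/n$ are at most $Cg/(\log m)^2$. Lemma \ref{l2} now gives $d(T_{k:k})\ge g/26$ for large $m$, as required.

\subsection*{Proof of Corollary \ref{cor}}

In (a), we have $\kappa\to0$. By (\ref{exp}), both $T-V$ and $Z-V$ tend to zero in probability under $p=p_0$. The laws $Y(\theta,p)$ form a smooth curve in a two-parameter exponential family. So the alternatives are contiguous to the null, and these limits persist under them. Since $\partial\pi/\partial p=-b$, Le Cam's third lemma (van der Vaart (1998), Chapters 6 and 7) gives $V\longrightarrow_d\N+tb/\sqrt v$. This proves (a).

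In (b), $\hat\theta\to\theta$ in probability whatever the value of $p$. Hence $k\tilde\beta\to\infty$ and $\tilde\gamma\to\infty$ in probability, and (\ref{cap}) applies.

\end{document}
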